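# THE INVERSE PROBLEM FOR ASYMPTOTIC TANGENT CONES

Claude

*Autonomous unpublished manuscript*

*For every finite Borel measure on $\mathbb R^d$ we determine which measurable fields of convex cones are, outside a set of arbitrarily small measure, the asymptotic tangent cones of a closed set. Along an arc whose derivative is absolutely continuous and almost everywhere nonzero, we obtain an exact almost everywhere description of the asymptotic differentials of autonomous differential inclusions.*

## Introduction

Let $z\in W^{1,1}(0,1;\mathbb R^n)$ be a solution of

$$\dot x\in F(x).\tag{0.1}$$

For the minimization of $g(x(0),x(1))+\int_0^1\varphi(x(t))\,dt$, Frankowska [6], [7] introduced the adjoint inclusion

$$-\dot q(t)\in\partial_a\varphi(z(t))+DF(z(t),\dot z(t))^\star(q(t))\quad\text{a.e.}\tag{0.2}$$

The graph of $DF$ is the asymptotic tangent cone to the graph of $F$. We ask which families of cones can appear in (0.2).

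At a single point there is no restriction, since a closed convex cone is its own asymptotic tangent cone at the origin. But (0.2) involves the cones of one set at almost all points of an arc. For a smooth single valued $F$ they are tied to the arc by the relation $F'(z)\dot z=\ddot z$. In general $F$ is arbitrary and $\ddot z$ does not exist.

Let $\mu$ be the image of Lebesgue measure under $t\mapsto(z(t),\dot z(t))$, or any other finite measure. By comparing masses at small scales we define a closed cone $N_\mu(x)$ of *normals to $\mu$*. We prove that at almost every point of any set, the asymptotic tangent cone $Q$ satisfies

$$Q=\big(Q^-\cap N_\mu(x)\big)^-,\tag{0.3}$$

where ${}^-$ denotes the negative polar. In other words, $Q$ is an intersection of half-spaces whose outer normals belong to $N_\mu(x)$. Conversely, every measurable field of cones satisfying (0.3) is realized by a closed set, outside a set of arbitrarily small measure. We solve the same problem for the intermediate tangent cone, which need not be convex. For that cone we also characterize realization almost everywhere.

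Prescribing a derivative outside a small set goes back to Alberti [1]. Marchese and Schioppa [9] prescribe blow-ups of Lipschitz functions. Alberti and Marchese [2] attach to $\mu$ the largest field of subspaces $V(\mu,x)$ along which all Lipschitz functions are differentiable almost everywhere (see also [3]). For sets, the closest result known to us is that of David and Eriksson-Bique [4]: under a doubling assumption, decompositions of $\mu$ into curves make the blow-ups of the support invariant under a subspace.

We need neither doubling nor curves, and the condition we obtain is also sufficient. It cannot be expressed by a field of subspaces, because $N_\mu$ may be any closed cone. Our proofs borrow two ideas. The passage between holes of a measure and holes of a set comes from the theory of porosity [11], [12]. The change of base point in a blow-up comes from Preiss [13].

Section 1 contains the definitions. In section 2 we state the result for differential inclusions and reduce it to a theorem on measures, which is proved in section 3. Section 4 constructs measures with prescribed normals.

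## 1. Tangent cones to a set and normals to a measure.

We write $B(x,r)$ for the closed Euclidean ball and $d_K$ for the distance to $K$, with $d_\emptyset=+\infty$. Limits of sets are taken in the sense of Kuratowski, so every sequence of sets has a convergent subsequence. Cones contain $0$. For $x\in K\subset\mathbb R^d$, the intermediate and asymptotic tangent cones of [6] are

$$I_K(x)=\{v: d_K(x+hv)=o(h)\text{ as }h\to0+\},\qquad I_K^\infty(x)=I_K(x)^\infty,$$

where $J^\infty:=\{u:u+J\subset J\}$. They depend only on the closure of $K$.

The graph of $DF(x,y)$ is $I^\infty_{\operatorname{graph}F}(x,y)$. The relation $r\in DF(x,y)^\star(q)$ means that $(r,-q)$ lies in the polar of this cone. Likewise $\alpha\in\partial_a\varphi(x)$ means that $(\alpha,-1)\in I^\infty_{\operatorname{Epi}\varphi}(x,\varphi(x))^-$.

Let $\mu$ be a finite Borel measure on $\mathbb R^d$, regarded also as an outer measure, and let $x\in\operatorname{supp}\mu$.

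**(1.1) Definition.** A closed set $Z$ is a *carrier* of $\mu$ at $x$ *along* a sequence $h_s\to0+$ if

$$\lim_{s\to\infty}\frac{\mu(x+h_sH)}{\mu(B(x,\delta h_s))}=0$$

for every $\delta>0$ and every compact $H$ disjoint from $Z$. It is a *carrier* if this holds along some sequence. We set

$$N_\mu(x):=\big\{p:\ \{y:\langle p,y\rangle\le0\}\text{ is a carrier at }x\big\}.$$

The arbitrarily small factor $\delta$ in the denominator is what allows us to treat measures which are not doubling.

Call a compact set $H$ *charged* at $x$ if $\liminf_{h\to0+}\mu(x+hH)/\mu(B(x,\delta h))>0$ for some $\delta>0$. Let $\mathcal H$ be the countable family of finite unions of closed balls with rational centers and radii.

**(1.2) Proposition.** *A closed set is a carrier at $x$ if and only if it meets every $H\in\mathcal H$ charged at $x$. Carriers contain $0$. Their closed supersets, dilates and limits are carriers. In particular $N_\mu(x)$ is a closed cone.*

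*Proof.* The condition is clearly necessary. Suppose that $Z$ satisfies it. The set $H^s=\{y:|y|\le s,\ d_Z(y)\ge1/s\}$ lies in a member of $\mathcal H$ disjoint from $Z$, so it is not charged. Choose $h_s<1/s$ with $\mu(x+h_sH^s)\le s^{-1}\mu(B(x,h_s/s))$. Then $Z$ is a carrier along $h_s$.

Stability under limits follows from this criterion. The other assertions follow from the definition. ∎

**(1.3) Definition.** Let $\Sigma\subset\mathbb R^d$ be closed. A closed cone $J$ is *admissible at $x$ relative to $\Sigma$* if for every $v\notin J$ there are a sequence $h_s\to0+$ and a carrier $Z$ along it such that

$$v\notin\overline{J+Z},\qquad \liminf_{s\to\infty}\,d_\Sigma(x+h_sv)/h_s>0 .$$

When $\Sigma=\emptyset$ we simply say *admissible*. This means that $J=\bigcap\overline{J+Z}$, the intersection being taken over all carriers at $x$.

A field of closed cones $J(\cdot)$ is called measurable if $x\mapsto d_{J(x)}(v)$ is $\mu$-measurable for each $v$.

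## 2. The inverse problem for a differential inclusion.

Fix $z\in W^{1,1}(0,1;\mathbb R^n)$. Put $\gamma=(z,\dot z)$ and let $\mu$ be the image of Lebesgue measure under $\gamma$. By Lusin's theorem, a property holds $\mu$-a.e. exactly when it holds at $\gamma(t)$ for almost all $t$. Since (0.1) is autonomous, the cones can depend on $t$ only through $\gamma(t)$.

**(2.1) Theorem.**

(i) *If $z$ solves (0.1) for some set valued map $F$, then for almost all $t$ the graph of $DF(\gamma(t))$ satisfies (0.3) at $\gamma(t)$.*

(ii) *Let $Q(\cdot)$ be a measurable field of closed convex cones in $\mathbb R^{2n}$ satisfying (0.3) $\mu$-a.e., and let $\varepsilon>0$. There is a map $F$ with nonempty compact values, $1$-Lipschitz for the Hausdorff metric, such that*

$$\dot z(t)\in F(z(t)),\qquad \operatorname{graph}DF(\gamma(t))=Q(\gamma(t))\tag{2.2}$$

*outside a set of times of measure less than $\varepsilon$.*

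(iii) *Assume that $\dot z$ is absolutely continuous and $\dot z\ne0$ a.e. Then for almost all $t$, condition (0.3) at $\gamma(t)$ is equivalent to*

$$\pm(\dot z(t),\ddot z(t))\in Q.$$

*Moreover, $F$ in (ii) can be chosen so that (2.2) holds almost everywhere.*

(iv) *For all $z$ in a residual subset of $W^{1,1}$ we have $N_\mu=\mathbb R^{2n}$ a.e., so that (0.3) is no restriction.*

*Proof.* We use Theorem 3.1 and Lemmas 3.2 and 3.3 below.

*Step 1.* Statement (i) follows from Theorem 3.1 (i) and (iii), applied to $K=\operatorname{graph}F$.

For (ii), the field $Q$ is admissible by Theorem 3.1 (iii). Apply Theorem 3.1 (ii) with $\Sigma=\emptyset$ and the norm $|x|+|y|$ on $\mathbb R^n\times\mathbb R^n$. We obtain sets $E\subset K$ with $I_K=I_K^\infty=Q$ a.e. on $E$. The complement of $K$ is a bounded union of disjoint open balls. Choose $R$ so that $E$ and these balls lie in $\{|y|<R\}$, and put

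$$F(x)=\{y:(x,y)\in K,\ |y|\le R\}.$$

It remains to check the Lipschitz property. Let $y\in F(x)\setminus F(x')$. Then $(x',y)$ lies in one of the balls, with center $(a,b)$ and radius $r$. Move $y$ away from $b$ until the boundary of this ball is reached. The boundary lies in $K$, so we obtain $y'\in F(x')$. Since $(x,y)$ is outside the ball,

$$|y'-y|=r-|x'-a|-|y-b|\le|x-a|-|x'-a|\le|x-x'| .$$

*Step 2.* In this step $\gamma:[0,1]\to\mathbb R^d$ is any almost everywhere differentiable map, and $\mu$ is its image measure. Take the sets $E_k$ of Lemma 3.3. Almost every $t$ belongs to some $\gamma^{-1}(E_k)$ and is a density point of it. If $\dot\gamma(t)$ exists, then $\mathbb R\dot\gamma(t)\subset I_{E_k}(\gamma(t))$.

By Lemma 3.3 every carrier at $\gamma(t)$ therefore contains $\mathbb R\dot\gamma(t)$. Hence every admissible cone is invariant under translation along this line. By Theorem 3.1 (i), if $\gamma(t)\in K$ a.e., then

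$$\pm\dot\gamma(t)\in I_K^\infty(\gamma(t))\quad\text{a.e.}\tag{2.3}$$

*Step 3.* Under the assumptions of (iii), let $\Sigma=\gamma([0,1])$ and let $\lambda$ be one-dimensional Hausdorff measure on $\Sigma$. It is finite, and $\mu\ll\lambda$ because $\dot\gamma\neq0$ a.e. We recall why, for almost all $t$, every limit of $(\Sigma-\gamma(t))/h_s$ lies in $\mathbb R\dot\gamma(t)$.

By the Lusin–Whitney theorem [5, 3.1.15–16], $\gamma$ agrees with a $C^1$ map outside a set of arbitrarily small measure. So almost all of $[0,1]$ is covered by countably many compact sets $C$, on each of which $\gamma$ agrees with an injective regular $C^1$ arc. The assertion is clear for $E=\gamma(C)$ in place of $\Sigma$. At $\lambda$-almost every $x\in E$ we have $\lambda(B(x,r)\setminus E)=o(r)$ by [10, Theorem 6.2]. Since $\Sigma$ is connected, for $y\in\Sigma$

$$d_E(y)\le\lambda\big(B(x,2|y-x|)\setminus E\big)=o(|y-x|).$$

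Thus the assertion holds for $\Sigma$ as well.

By Lemma 3.2 these limits are carriers along the corresponding sequences. Hence a closed convex cone containing $\mathbb R\dot\gamma(t)$ is admissible relative to $\Sigma$. Together with Step 2 and Theorem 3.1 (iii), this proves the equivalence. Repeating Step 1 with this $\Sigma$, and with $R$ so large that $\Sigma\subset\{|y|<R\}$, gives (2.2) almost everywhere.

*Step 4.* Let $\mathcal G_k$ be the set of arcs with the following property. There are $r\in\,]0,k^{-2}[$ and a finite set $P\subset\mathbb R^{2n}$, with mutual distances greater than $k^2r$, such that $d_P(\gamma(t))<r$ outside a set of measure less than $2^{-k}$. The set $\mathcal G_k$ is open in $W^{1,1}$.

To see that it is dense, it suffices to approximate an arc whose derivative takes distinct nonzero values $v_1,\dots,v_M$ on $M$ consecutive equal intervals. Cut these into intervals of length $\ell$, and on the $i$-th one multiply the velocity by $1+\sqrt\ell\,(i\bmod m)$. Let $P$ consist of the values of the new $\gamma$ at the midpoints.

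There are $c,C>0$ depending only on the $v_j$ such that, for fixed $m$ and small $\ell$, we have $d_P(\gamma(t))<C\ell$ a.e. and the mutual distances in $P$ are at least $c\min(\sqrt\ell,m\ell)$. Take $m>Ck^2/c$ and let $\ell\to0$. This proves density.

Let $z\in\bigcap\mathcal G_k$, with corresponding $P_k,r_k$. The closed sets $K_l=\bigcap_{k\ge l}\{d_{P_k}\le r_k\}$ cover $\mu$-almost all points. For $x\in K_l$ we have $(K_l-x)/(kr_k)\to\{0\}$. By Lemma 3.2, $\{0\}$ is a carrier almost everywhere, which gives (iv). ∎

**(2.4) Corollary.** *Let $F$ be arbitrary and $\varphi$ Lipschitz. Let $z$ be a solution of (0.1) with $\dot z$ of bounded variation, and let $q$ be any absolutely continuous solution of (0.2). Then $\langle q,\dot z\rangle+\varphi(z)$ is almost everywhere equal to a constant in each of the following cases:*

(a) *$\dot z$ is absolutely continuous;*

(b) *$F$ is Lipschitz with compact values, and $\langle q,\dot z\rangle=\min_{v\in F(z)}\langle q,v\rangle$ a.e.*

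*Proof.* Write $-\dot q=\alpha+r$ according to (0.2). Apply (2.3) to $(z,\dot z)$ in $\operatorname{graph}F$ and to $(z,\varphi\circ z)$ in $\operatorname{Epi}\varphi$. We get $\langle r,\dot z\rangle=\langle q,\ddot z\rangle$ and $\langle\alpha,\dot z\rangle=(\varphi\circ z)'$ a.e. So the function has derivative zero a.e. In both cases it agrees a.e. with an absolutely continuous function. ∎

*Remark.* For graphs and epigraphs of Lipschitz functions, invariance properties like (2.3) underlie the chain rules of Maleva and Preiss [8].

The corollary is false with Clarke's gradient in place of $\partial_a$. Take $F\equiv\{1\}$, $z(t)=t$, $q=0$, and a Lipschitz $\varphi$ whose Clarke gradient is $[0,1]$ everywhere.

## 3. The problem for an arbitrary measure.

**(3.1) Theorem.** *Let $\mu$ be a finite Borel measure on $\mathbb R^d$ and $\Sigma$ a closed set, possibly empty.*

(i) *If $K\supset\Sigma$, then $I_K(x)$ is admissible relative to $\Sigma$ at almost every $x\in K$.*

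(ii) *Let $J(\cdot)$ be a measurable field of closed cones, admissible relative to $\Sigma$ almost everywhere. Fix $\varepsilon>0$ and a norm on $\mathbb R^d$. There are a compact set $E$ with $\mu(\mathbb R^d\setminus E)<\varepsilon$ and a closed set $K\supset\Sigma\cup E$ such that*

$$I_K(x)=J(x)\quad\text{for almost all }x\in\Sigma\cup E .$$

*The complement of $K$ is a union of disjoint open balls of the given norm. It is bounded if $\Sigma$ is bounded.*

(iii) *At almost every $x$ the following holds. If $J$ is admissible, so is $J^\infty$. A closed convex cone is admissible if and only if it satisfies (0.3).*

*Remark.* With $\Sigma=\emptyset$ we obtain the description of asymptotic cones stated in the introduction. The exceptional set cannot be removed from it. Indeed, if $\mu$ is purely atomic with a dense set of atoms, then $N_\mu=\mathbb R^d$ a.e., while the only closed set of full measure is $\mathbb R^d$.

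With $\Sigma=\operatorname{supp}\mu$, statements (i) and (ii) characterize the measurable fields which are the intermediate cones of one set almost everywhere.

We use the Besicovitch–Vitali theorem [10, Theorem 2.8]: if every point of a set $A$ is the center of arbitrarily small balls of a family of closed balls, then countably many disjoint balls of the family cover $\mu$-almost all of $A$. The set $A$ need not be measurable.

The proof rests on three lemmas. The first two compare carriers with blow-ups of sets.

**(3.2) Lemma.** *Let $K$ be closed. For almost every $x\in K$, whenever $h_s\to0+$ and $(K-x)/h_s\to Z$, the set $Z$ is a carrier at $x$ along $h_s$.*

*Proof.* For $H\in\mathcal H$ and rational $\delta>0$, let $A$ be the set of $x\in K$ for which there are arbitrarily small $h$ with

$$\operatorname{dist}(x+hH,K)\ge\delta h,\qquad\mu(x+hH)\ge\delta\,\mu(B(x,\delta h)).$$

A point of $K\cap\operatorname{supp}\mu$ at which the conclusion fails belongs to one of these countably many sets. So it suffices to show that $\mu(A)=0$.

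Given $\eta>0$, cover almost all of $A$ by disjoint balls $B(x_i,\delta h_i)$, where $x_i\in A$, $h_i<\eta$ and both inequalities hold. Let $H\subset B(0,R)$. If $y\in x_i+h_iH$, then

$$\delta h_i\le d_K(y)\le|y-x_i|\le Rh_i .$$

For fixed $y$, the corresponding balls have radii at least $\delta d_K(y)/R$ and lie in $B(y,(R+\delta)d_K(y)/\delta)$. As they are disjoint, their number is at most some $C=C(d,R,\delta)$. Therefore

$$\delta\,\mu(A)\le\sum_i\mu(x_i+h_iH)\le C\,\mu\{y:0<d_K(y)\le R\eta\}.$$

The right side tends to $0$ with $\eta$. ∎

**(3.3) Lemma.** *There are compact sets $E_1\subset E_2\subset\dots\subset\operatorname{supp}\mu$ with $\mu(\mathbb R^d\setminus E_k)\to0$ and the following property. Let $x\in E_k$, let $Z$ be a carrier at $x$ along $h_s$, and let $Y=\limsup(\Sigma-x)/h_s$. Then there is a sequence $h'_s\to0+$ with*

$$\limsup\,(E_k-x)/h_s'\subset Z,\qquad\limsup\,(\Sigma-x)/h'_s\subset Y .$$

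*Proof.* Enumerate the pairs $(H_j,G_j)$ of members of $\mathcal H$. For $j,l\ge1$, let $X_{j,l}$ be the set of $x$ for which there are arbitrarily small $h$ with

$$\mu(x+hH_j)\le2^{-j-l}\mu(B(x,h/l)),\qquad(x+hG_j)\cap\Sigma=\emptyset .$$

Cover almost all of $X_{j,l}$ by disjoint balls $B(x_i,h_i/l)$, where $h_i<1/l$ and these two conditions hold. Let $U_{j,l}$ be the union of the sets $x_i+h_iH_j$ and of a Borel null set containing the uncovered points. Then $\mu(U_{j,l})\le2^{-j-l}\mu(\mathbb R^d)$. We may therefore choose increasing compact sets

$$E_k\subset\operatorname{supp}\mu\setminus\bigcup_{j\ge1,\ l\ge k}U_{j,l}$$

with $\mu(\mathbb R^d\setminus E_k)\to0$.

Take $x,Z,Y$ as in the statement, and compact sets $H,G$ disjoint from $Z,Y$ respectively. Choose $j$ so that $H_j,G_j$ are neighborhoods of $H,G$ still disjoint from $Z,Y$. Then $x\in X_{j,l}$ for every $l$.

For $l\ge k$ the point $x$ thus lies in one of the balls $B(x_i,h_i/l)$. If $l$ is large, then

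$$x+h_iH\subset x_i+h_iH_j,\qquad x+h_iG\subset x_i+h_iG_j .$$

So $x+h_iH$ misses $E_k$ and $x+h_iG$ misses $\Sigma$. Letting $H,G$ exhaust the complements of $Z,Y$ gives the required sequence. ∎

The base point cannot be moved freely in an arbitrary carrier, since some of its points may represent very little mass. It can be moved in a suitable smaller carrier.

**(3.4) Lemma.** *For almost every $x$, each carrier at $x$ contains a closed set $Z\ni0$ such that $Z-\zeta$ is a carrier at $x$ for all $\zeta\in Z$.*

*Proof.* Write $\mathcal H=\{H_1,H_2,\dots\}$, and let $A_i$ be the set of points at which $H_i$ is charged. The masses in the definition are Borel functions of $(x,h)$. Hence $A_i$ is coanalytic, and so $\mu$-measurable. By Lemma 3.2, for every closed $E$ and almost every $y\in E\cap A_i$,

$$\operatorname{dist}(y+hH_i,E)=o(h).$$

Let $E^0$ be one of the sets of Lemma 3.3, and let $\eta>0$. The theorems of Lusin and Egorov give compact sets $E^0\supset E^1\supset\cdots$ with $\mu(E^j\setminus E^{j+1})<2^{-j}\eta$ and such that, for $i\le j$:

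- $E^{j+1}\cap A_i$ is relatively open in $E^{j+1}$;
- $\operatorname{dist}(y+hH_i,E^j)=o(h)$ uniformly for $y\in E^{j+1}\cap A_i$.

Since $E^0$ and $\eta$ are arbitrary, it suffices to treat $x\in\bigcap E^j$. Fix a carrier at $x$. Lemma 3.3 and a diagonal argument give $h_s\to0+$ such that $(E^j-x)/h_s\to Z^j$ for every $j$, with $Z^0$ contained in this carrier. Put $Z=\bigcap Z^j$. It contains $0$.

Let $\zeta\in Z$, let $H_i$ be charged at $x$, and let $j\ge i$. Choose $y_s\in E^{j+1}$ with $(y_s-x)/h_s\to\zeta$. For large $s$ we have $y_s\in A_i$, so $\operatorname{dist}(y_s+h_sH_i,E^j)=o(h_s)$. Hence $Z^j$ meets $\zeta+H_i$. The sets $Z^j$ decrease and $H_i$ is compact, so $Z$ meets $\zeta+H_i$. By Proposition 1.2, $Z-\zeta$ is a carrier. ∎

*Proof of Theorem 3.1 (i).* We may assume that $K$ is closed. For $w\in\mathbb Q^d$ and rational $\eta,\tau>0$, consider the closed set

$$K_{w,\eta,\tau}=\{y\in K: d_K(y+hw)\le\eta h\text{ for }0<h\le\tau\}.$$

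Almost every $x\in K$ satisfies the conclusion of Lemma 3.2 for all finite intersections of these sets which contain it. Fix such an $x$, and let $v\notin I_K(x)$. There are $\alpha>0$ and $h_s\to0+$ with

$$d_\Sigma(x+h_sv)\ge d_K(x+h_sv)\ge\alpha h_s .$$

Enumerate the sets $K_{w,\eta,\tau}$ containing $x$, and let $K^j$ be the intersection of the first $j$. Passing to a subsequence, assume that $(K^j-x)/h_s\to Z^j$ for every $j$. Put $Z=\bigcap Z^j$. A compact set disjoint from $Z$ is disjoint from some $Z^j$, so $Z$ is a carrier along $h_s$.

Let $u\in I_K(x)$ and $\zeta\in Z$. Take rational $w,\eta$ with $|w-u|<\eta$. Then $x\in K_{w,\eta,\tau}$ for some $\tau$, and this set contains points $y_s$ with $(y_s-x)/h_s\to\zeta$. For large $s$,

$$\alpha h_s\le d_K(x+h_sv)\le\eta h_s+|x+h_sv-y_s-h_sw| .$$

Thus $\alpha\le2\eta+|v-u-\zeta|$. Letting $\eta\to0$, we obtain $v\notin\overline{I_K(x)+Z}$. ∎

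*Proof of Theorem 3.1 (ii).* Distances now refer to the given norm $\|\cdot\|$, while $B(x,r)$ remains the Euclidean ball.

Take the sets $E_k$ of Lemma 3.3. Their blow-up property passes to subsets. By Lusin's theorem we may thus assume that $(x,v)\mapsto d_{J(x)}(v)$ is continuous on each $E_k\times\mathbb R^d$. Dropping the first sets, assume also that $\mu(\mathbb R^d\setminus E_1)<\varepsilon$. Put $E=E_1$ and $K_0=\Sigma\cup E$, and replace $E_k$ by $E_k\cap K_0$.

*Step 1. The holes.* Consider the pairs $(v,\alpha)$ with $v\in\mathbb Q^d$, $\|v\|\le1$ and $\alpha\in\mathbb Q\,\cap\,]0,1]$. Say that $x$ *requires* $(v,\alpha)$ if there is a carrier $Z$ at $x$ along some $h_s$ with

$$d_{J(x)+Z}(v)>2\alpha,\qquad\liminf d_\Sigma(x+h_sv)/h_s>2\alpha .$$

We claim that if $x\in E_k$ requires $(v,\alpha)$, then there are arbitrarily small $h$ such that

$$d_{K_0}(x+hv)\ge2\alpha h,\tag{3.5}$$

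$$d_{y+J(y)}(x+hv)\ge2\alpha h\quad\text{for all }y\in E_k\text{ with }\|y-x\|\le kh .\tag{3.6}$$

Take $h=h'_s$ from Lemma 3.3. Both $Z$ and $Y$ are at distance greater than $2\alpha$ from $v$, and $E\subset E_k$. This gives (3.5) for large $s$. If (3.6) failed for infinitely many $s$, at points $y_s$, a subsequence of $(y_s-x)/h'_s$ would converge to some $\zeta\in Z$. Continuity would then give $d_{J(x)}(v-\zeta)\le2\alpha$, a contradiction.

For such $(x,h)$, call the open ball of center $x+hv$ and radius $\alpha h$ a *hole*. Its points $y$ satisfy

$$\alpha h\le d_{K_0}(y)\le\|y-x\|\le2h .\tag{3.7}$$

Fix $\delta=\delta(\alpha)>0$ such that $|y|\le\delta$ implies $\|y\|\le\alpha/4$. We say that the hole *serves* the points of $B(x,\delta h)$.

*Step 2. Choice of disjoint holes.* List the pairs $(v,\alpha)$ in a sequence in which each occurs infinitely often. Let $R_k$ be the set of points of $E_k$ which require the $k$-th pair. At stage $k$ we choose finitely many holes for this pair, with $x\in R_k$ and $h<1/k$, satisfying (3.5) and (3.6). They will be disjoint from each other and from all earlier holes. They will serve all of $R_k$ except a set of outer measure at most $2^{-k}$.

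Suppose that finitely many holes have been chosen, and let $A$ be the part of $R_k$ not yet served at this stage. By (3.7), the existing holes are at positive distance from $K_0$, and new holes with small $h$ miss them. The covering theorem gives finitely many such new holes whose served balls $B_i$ are disjoint and satisfy $\sum\mu(A\cap B_i)\ge\mu(A)/2$.

If the holes of $(x,h)$ and $(x',h')$ meet, then (3.7) gives

$$\alpha/2\le h/h'\le2/\alpha,\qquad \|x-x'\|\le2h+2h'.$$

Since the $B_i$ are disjoint, each new hole meets at most $C$ others, where $C$ depends only on $\alpha$, $d$ and the norm. The new holes can therefore be divided into $C+1$ families of disjoint holes. One of these families serves a part of $A$ of outer measure at least $\mu(A)/(2C+2)$. Keep that family. This reduces $\mu(A)$ by a fixed factor, so finitely many repetitions complete the stage.

Let $K$ be the complement of the union of all chosen holes. It contains $K_0$ and the boundary of every hole. All holes lie within distance $2$ of $K_0$.

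*Step 3. The tangent cones.* By the Borel–Cantelli lemma, almost every $x\in K_0$ has the following properties:

- $J(x)$ is admissible relative to $\Sigma$;
- $x\in E_k$ for all large $k$;
- $x$ is served at every sufficiently late stage $k$ for which $x\in R_k$.

Fix such an $x$. Let $u\notin J(x)$, normalized by $\|u\|=1/2$. By admissibility, $x$ requires some $(v,\alpha)$ with $\|v-u\|\le\alpha/4$. So $x$ is served by holes for this pair with arbitrarily small $h$. The point $x+hu$ is within $\alpha h/2$ of the center of such a hole. Thus $d_K(x+hu)\ge\alpha h/2$, and $u\notin I_K(x)$.

Now let $u\in J(x)$, and suppose that $d_K(x+tu)\ge\beta t$ for some $\beta>0$ and a sequence $t\to0+$. Then $x+tu$ lies in the hole of some $(x',h)$, chosen at a stage $k$. Each stage has finitely many holes, all at positive distance from $x$, so $k\to\infty$.

The boundary of the hole lies in $K$, whence $\beta t\le h$. By (3.7),

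$$\|x-x'\|\le(2+\|u\|/\beta)h\le kh$$

for large $k$. Condition (3.6) for $(x',h)$, with $y=x$, now says that the hole misses $x+J(x)$. This contradiction shows that $u\in I_K(x)$. ∎

*Proof of Theorem 3.1 (iii).* Fix $x$ as in Lemma 3.4. Let $J$ be admissible and $v\notin J^\infty$. There is $w\in J$ with $v+w\notin J$, and hence a carrier $Z$ with $v+w\notin\overline{J+Z}$. Since $w+J^\infty\subset J$, we get $v\notin\overline{J^\infty+Z}$. So $J^\infty$ is admissible.

Let $Q$ satisfy (0.3) and let $v\notin Q$. There is $p\in Q^-\cap N_\mu(x)$ with $\langle p,v\rangle>0$. The half-space $Z=\{\langle p,\cdot\rangle\le0\}$ is a carrier, and $Q+Z=Z$ does not contain $v$. So $Q$ is admissible.

Conversely, let $Q$ be convex and admissible, and let $v\notin Q$. We may choose $Z$ as in Lemma 3.4 so that $v\notin W:=\overline{Q+Z}$. The Lipschitz function $t\mapsto d_W(tv)^2$ on $[0,1]$ vanishes at $0$ and is positive at $1$. Take an interior point $t$ where its derivative exists and is positive.

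Let $y$ be a point of $W$ nearest to $tv$, and put $p=tv-y$. We have $d_W((t+\tau)v)^2\le|p+\tau v|^2$, with equality at $\tau=0$. Therefore $\langle p,v\rangle>0$. Moreover,

$$2\langle p,w\rangle\le|w|^2\quad\text{for all }w\in W-y .\tag{3.8}$$

As $Q\subset W-y$ and $Q$ is a cone, (3.8) gives $p\in Q^-$.

Write $y=\lim(u_k+\zeta_k)$ with $u_k\in Q$ and $\zeta_k\in Z$. The set $W-u_k-\zeta_k$ contains the carrier $Z-\zeta_k$. By Proposition 1.2, the limit $W-y$ and all its dilates are carriers. By (3.8), any compact subset of $\{\langle p,\cdot\rangle>0\}$ misses a sufficiently large dilate, so it is not charged. Hence $p\in N_\mu(x)$, which proves (0.3). ∎

*Remark.* The smallest cone satisfying (0.3) is $N_\mu(x)^-$. It is thus contained in $I^\infty_K(x)$ at almost every point of every set $K$.

It contains the space $V(\mu,x)$ of [2] almost everywhere. Indeed, $V(\mu,\cdot)$ is the smallest measurable field of subspaces containing the tangents to the curves of any decomposition of a measure $\nu\ll\mu$. The density argument in Step 2 of section 2 shows that almost all these tangents are orthogonal to $N_\mu(x)$.

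## 4. Measures with prescribed normals.

**(4.1) Theorem.** *For every closed cone $N\subset\mathbb R^d$ there is a probability measure $\mu$ with compact support such that $N_\mu(x)=N$ almost everywhere.*

*Proof.* If $N=\{0\}$, take Lebesgue measure on the unit cube. Otherwise choose $a_k\in\mathbb Z^d\setminus\{0\}$ so that the cluster points of $e_k=a_k/|a_k|$ are exactly the unit vectors of $N$.

Let $1=\ell_1>\ell_2>\cdots$ have integer ratios $\ell_k/\ell_{k+1}$, and let $\mathcal D_k$ be the grid of closed cubes of side $\ell_k$. With $\{\cdot\}$ denoting the fractional part, put

$$f_k(y)=2\{\langle a_k,y\rangle/\ell_k\},\qquad\nu_k=f_k\,dy .$$

The function $f_k$ is periodic for $\mathcal D_k$ and has mean $1$. Starting from $D_1=[0,1]^d$, choose a cube $D_{k+1}\in\mathcal D_{k+1}$ inside $D_k$ with probability $\nu_k(D_{k+1})/\ell_k^d$. The successive relative positions are independent. Let $\mu$ be the law of the point $x\in\bigcap D_k$.

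We choose the $\ell_k$ successively so small that $k\ell_k$ decreases to $0$ and $|a_k|\ell_{k+1}/\ell_k\to0$. We also require that, with probability at least $1-2^{-k}$,

$$B(x,k^2\ell_k)\subset D_{k-1}\quad\text{and}\quad\sup f_{k-1}\le2\inf f_{k-1}\text{ on this ball}.$$

This is possible because $f_{k-1}$ is positive and continuous on $D_{k-1}$ outside finitely many hyperplanes.

Almost surely these conditions hold for all large $k$. In particular the faces of the cubes are $\mu$-null, and the cubes of $\mathcal D_k$ inside the ball have masses within a factor $2$ of each other. So for almost every $x$ and all large $k$ there is $c_k>0$ with

$$c_k\nu_k(D)\le\mu(D)\le2c_k\nu_k(D)\quad\text{for all }D\in\mathcal D_{k+1},\ D\subset B(x,k^2\ell_k/2).\tag{4.2}$$

*Step 1. $N_\mu(x)\subset N$.* For each $R$ there is $C=C(d,R)$ such that, for all $h>0$,

$$\nu_k(B(x,h/4))\le C\,\nu_k(B(x+hv,h))\quad\text{if }|v|\le R,\ \langle a_k,v\rangle\le0 .\tag{4.3}$$

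To see this, put $r=|a_k|h/\ell_k$ and $\sigma=\langle a_k,x+hv\rangle/\ell_k$. Let $m$ be the mean of the fractional part on $[\sigma-r/2,\sigma-r/4]$. Then $m\ge\min(r,1)/8$. Slicing the ball gives $\nu_k(B(x+hv,h))\ge c(d)\,mh^d$. On the other hand, $\{s'\}\le\{s\}+s'-s$ whenever $s\le s'$. Hence on $B(x,h/4)$,

$$f_k/2\le\min\big(1,\,m+(R+1)r\big)\le(8R+9)m .$$

This proves (4.3).

Let $p\notin N$ be a unit vector. There is $\theta\in[0,1[$ with $\langle p,e_k\rangle\le\theta$ for large $k$. Put

$$R=3/(1-\theta^2),\qquad v_k=R\big(p-\langle p,e_k\rangle^+e_k\big).$$

Then $|v_k|\le R$, $\langle a_k,v_k\rangle\le0$ and $\langle p,v_k\rangle\ge3$. For large $k$ and $(k+1)\ell_{k+1}\le h\le k\ell_k$, (4.2) and (4.3) give

$$\mu(B(x,h/8))\le2C\,\mu(B(x+hv_k,2h)).$$

These intervals cover all small $h$. So the set $\{y:|y|\le R+2,\ \langle p,y\rangle\ge1\}$ is charged, and $p\notin N_\mu(x)$.

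*Step 2. $N\subset N_\mu(x)$.* Since $N_\mu(x)$ is closed, it suffices to treat countably many unit vectors $p\in N$. Fix one, and restrict $k$ to a subsequence along which $e_k\to p$.

For rational $\tau\in\,]0,1[$, the events "$f_k\ge2(1-\tau)$ on $D_{k+1}$" are independent, and their probabilities tend to $1-(1-\tau)^2>0$. So for almost every $x$ and every such $\tau$, we have $f_k(x)\ge2(1-\tau)$ for infinitely many $k$.

Let $H\subset\{\langle p,\cdot\rangle>0\}$ be compact. To show that it is not charged we may dilate it, so assume that $H\subset\{y:\langle p,y\rangle\ge3,\ |y|\le R\}$. Fix $\delta>0$. Take $\tau$ small, then a large $k$ as above, and put $h=\tau\ell_k/|a_k|$.

On the $h$-neighborhood of $x+hH$ the fractional part has just passed its jump, so $f_k\le2(R+1)\tau$ there. On half of $B(x,\delta h/2)$ we have $f_k\ge1$. Since $\ell_{k+1}=o(h)$ and $h\le\ell_k$, (4.2) yields

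$$\mu(x+hH)\le C(d,R,\delta)\,\tau\,\mu(B(x,\delta h)).$$

As $\tau$ is arbitrarily small, $H$ is not charged. Hence $p\in N_\mu(x)$. ∎

For instance, let $N$ be the union of the two nonnegative coordinate half-axes in $\mathbb R^2$. By Theorem 3.1, the asymptotic tangent cone of any set is, at $\mu$-almost every point of that set, one of the four cones

$$\mathbb R^2,\qquad\{y_1\le0\},\qquad\{y_2\le0\},\qquad\{y_1\le0,\ y_2\le0\}.$$

Any measurable choice among these four is realized outside a set of arbitrarily small measure. The half-plane $\{y_1+y_2\le0\}$ lies between two of them, yet it occurs only on $\mu$-null sets.
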